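# The Gap Threshold for Marginal MAP on Probabilistic Circuits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pruning a probabilistic circuit (PC) for a marginal MAP query can widen the gap between the best state and the runner-up. Choi, Friedman, and Van den Broeck suggested that this makes the query easier. We determine how wide the gap must be. Take any smooth and decomposable PC with $s$ edges over binary variables, whose best state is at least $\gamma$ times as probable as every other state. We find that state in $O(16^{s/\gamma}s^2)$ arithmetic operations. Under the randomized exponential time hypothesis, the exponent is optimal up to a constant factor for $2\le\gamma=o(s/\log s)$, even on deterministic PCs. Under that hypothesis the threshold for polynomial time is thus $\Theta(s/\log s)$: above it all irrelevant edges can be pruned efficiently, and below it no efficient rule can always name even one. Unless NP = RP, a gap of $s^{1-\varepsilon}$ is insufficient already for trees of height four, whereas at height three any constant gap gives quasi-polynomial time.

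## 1 INTRODUCTION

Probabilistic circuits (PCs) represent distributions in a form that makes marginals cheap to compute. Marginal MAP (MMAP), which maximizes a marginal over a set of query variables, does not inherit this tractability. It is NP-hard on very simple models (de Campos, 2011) and hard to approximate on PCs (Conaty et al., 2017; Mei et al., 2018).

Choi et al. (2022) nevertheless solve large instances exactly, by alternately splitting the circuit and deleting edges that the solution does not use. They give two reasons why deleting edges should help. The circuit gets smaller, and competing states lose probability while the solution keeps its own. They offer the second reason informally, and it leaves a quantitative question: *how far ahead must the solution be before it becomes easy to find?*

The known hardness results do not answer this. The hard instances of Conaty et al. have height at most three, and we show that a polynomial gap makes all such circuits tractable. On the algorithmic side, the ratio of the two largest entries governs the squaring iteration of Reynolds et al. (2016) for low-rank tensors, but exact squaring can square the rank at each step. Sampling gives probabilistic guarantees for MAP (Shorvon et al., 2026), but a state with a polynomial gap may still have exponentially small probability. The question is in the spirit of the stable instances of Bilu and Linial (2012). We know of no earlier answer for general smooth and decomposable PCs.

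We show that the two effects of pruning are measured by one number, the ratio of the size $s$ to the gap $\gamma$. We first give an algorithm that is exponential only in $s/\gamma$. Our main result is a matching lower bound under the randomized exponential time hypothesis (rETH). It rests on a construction that creates a gap of $R$ at the cost of a factor $O(R)$ in size. We then derive two limits on pruning. Lastly, we show that the near-linear threshold comes from the many ways in which a PC can partition its variables.

| Circuits of size $s$ | Gap sufficient for polynomial time | Gap insufficient |
|---|---|---|
| All | $\Omega(s/\log s)$ | $o(s/\log s)$, under rETH |
| Trees of height four | $\Omega(s/\log s)$ | $s^{1-\varepsilon}$, unless NP = RP |
| Height at most three | $s^{\varepsilon}$ | none claimed |
| Binary products, at most $t=s^\alpha$ scopes, $0<\alpha\le1$ | $2\sqrt{st}$ | $\sqrt{st}/s^{\varepsilon}$, unless NP = RP |

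## 2 BACKGROUND

All variables are binary. Uppercase letters denote variables, lowercase letters their values, and bold letters sets or joint assignments. We write $[\cdot]$ for an indicator.

### 2.1 Marginal MAP

Let $\mathcal C$ be a possibly unnormalized distribution over query variables $\mathbf Q$ and hidden variables $\mathbf H$, and let $n=|\mathbf Q|$. The MMAP problem asks for a state $\mathbf q$ maximizing $\mathcal C(\mathbf q)=\sum_{\mathbf h}\mathcal C(\mathbf q,\mathbf h)$. We omit evidence, since it can be absorbed into the leaves of a circuit.

**Definition 1.** An instance has *gap* $\gamma>1$ if some state $\mathbf q^\star$ satisfies $\mathcal C(\mathbf q^\star)>0$ and $\mathcal C(\mathbf q^\star)\ge\gamma\,\mathcal C(\mathbf q)$ for all $\mathbf q\ne\mathbf q^\star$.

The gap is a promise: an algorithm for instances with a given gap may fail on other instances. We call a function $g(s)$ *admissible* if it is integer-valued, nondecreasing, at least 2, and computable in time $\mathrm{poly}(s)$.

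The hypothesis rETH states that, for some $\varepsilon>0$, no bounded-error randomized algorithm decides 3-SAT on $N$ variables in time $O(2^{\varepsilon N})$. Our lower bounds cover randomized algorithms, except in Section 4.3.

### 2.2 Probabilistic Circuits

A PC is a rooted directed acyclic graph. Its leaves are nonnegative univariate functions, and its inner nodes are products or positively weighted sums. The *scope* of a node is the set of variables below it. The *size* $s\ge1$ is the number of edges, and the *height* is the number of edges on a longest path. Parameters are rational.

**Definition 2.** A PC is *smooth* if the children of each sum have equal scopes, and *decomposable* if the children of each product have disjoint scopes. It is *deterministic* if, on every complete assignment, each sum has at most one nonzero child.

All PCs in this paper are smooth and decomposable. For a node $v$ and an assignment $\mathbf x$ to the query variables in its scope, $v(\mathbf x)$ denotes its output with the hidden variables summed out. This takes one feedforward pass to compute. We write $\mathbf q^\star_v$ for the restriction of $\mathbf q^\star$ to the scope of $v$.

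A *parse tree* starts at the root and keeps one child of each sum and all children of each product that it reaches. Its value $T(\mathbf q)$ is the product of its weights and leaf outputs, and $\mathcal C(\mathbf q)=\sum_T T(\mathbf q)$. An input edge of a sum is *irrelevant* if no parse tree with $T(\mathbf q^\star)>0$ uses it. These are the sum edges outside the solution sub-circuit of Choi et al. (2022).

## 3 EXPLOITING THE GAP

### 3.1 Motivation

Draw a parse tree with probability $T(\mathbf q^\star)/\mathcal C(\mathbf q^\star)$, and let the *flow* $F(v)$ be the probability that it contains $v$. This is a standard quantity (Darwiche, 2003; Choi et al., 2021). It depends on the unknown solution, so we use it only in the analysis. Call $v$ *heavy* if $F(v)>1/\gamma$ and *light* otherwise. Two facts drive the algorithm.

**(i):** A heavy node is uniquely maximized by $\mathbf q^\star_v$. Any other assignment that did as well at $v$ would give a competing state more than a $1/\gamma$ fraction of the optimum.

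**(ii):** Each light node is visited with probability at most $1/\gamma$. Hence some parse tree has only $O(s/\gamma)$ light nodes.

Along that parse tree, greedy choices are correct at heavy nodes, and the light nodes are few enough to enumerate.

### 3.2 Look-Ahead Solver

We first rewrite the PC so that each node has at most two children. The solver stores one assignment $\mathbf b_v$ at each node $v$.

**Patches.** A *patch* at $v$ is built by *expanding* $v$. Expanding a leaf chooses a value for its variable, if that is a query variable. Expanding a sum visits one of its children, and expanding a product visits all of them. Each visited child $u$ is either expanded in turn or contributes its stored assignment $\mathbf b_u$. By smoothness and decomposability, a patch assigns each query variable in the scope of $v$ exactly once.

> **Algorithm 1** LOOK-AHEAD$(\mathcal C,\mathbf Q,k)$
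>
> **Input:** a PC with at most two children per node, query variables $\mathbf Q$, an integer $k\ge0$
>
> **Output:** a state of $\mathbf Q$
>
> 1. **for each** node $v$, children before parents:
> 2. &emsp; $L\leftarrow$ the assignments of all patches at $v$ that expand at most $k+1$ nodes
> 3. &emsp; $\mathbf b_v\leftarrow\arg\max_{\mathbf x\in L}v(\mathbf x)$
> 4. **return** $\mathbf b_{\mathrm{root}}$

For $k=0$ this is the argmax-product approximation algorithm of Conaty et al. (2017). The next result shows in particular that it is exact when $\gamma>2s$.

**Proposition 1.** On a PC of size $s$ with gap $\gamma$, Algorithm 1 with $k=\lfloor2s/\gamma\rfloor$ returns $\mathbf q^\star$ using $O(16^{s/\gamma}s^2)$ arithmetic operations. This is polynomial when $\gamma=\Omega(s/\log s)$.

All proofs are in the Appendix.

## 4 A MATCHING LOWER BOUND

### 4.1 Motivation

A gap close to the size of the circuit may seem far more than necessary. For shallow circuits, much less does suffice.

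**Proposition 2.** On a PC of size $s$ and height at most three with gap $\gamma$, the state $\mathbf q^\star$ can be found in $s^{O(1+\log n/\log\gamma)}$ operations.

A hard instance must therefore be deeper. Nor can we get one by multiplying independent copies of a circuit, the usual way to amplify hardness. A competitor can deviate in just one copy, so the gap does not grow.

We instead mix many circuits that group the variables differently. All of them accept the solution, and no two accept the same wrong state. The power of choosing among variable partitions is familiar from multi-partition communication complexity (Ďuriš et al., 2004).

### 4.2 Gap Amplification

**Definition 3.** A *system* $\Psi$ is a set of constraints on $m$ Boolean variables. Each constraint involves one to three variables and is satisfiable on its own. Each variable occurs in exactly two constraints.

Systems encode 3-SAT with linear overhead.

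**Construction.** Replace variable $i$ of $\Psi$ by two query variables $Y_i^0$ and $Y_i^1$, one for each constraint in which it occurs. The constraints now have disjoint scopes, so their conjunction is decomposable. It remains to penalize states with $\mathbf y^0\ne\mathbf y^1$.

Fix $c\ge1$ and let $R=2^c$. For each $i$, add query variables $Z_{i,1},\dots,Z_{i,c}$. For $\pi\in\{0,1\}^c$, define

$$P_\pi(\mathbf q)=[\text{the }Y\text{ values satisfy every constraint}]\cdot\prod_{i=1}^m\prod_{l=1}^c\,[z_{i,l}=y_i^{\pi_l}].$$

For fixed $\pi$, each $Z_{i,l}$ is tied to a single $Y$ variable, so $P_\pi$ still factorizes over the constraints. Using $c$ hidden variables, set

$$\mathcal C_{\Psi,R}=\sum_{\pi\in\{0,1\}^c}[\mathbf H=\pi]\cdot P_\pi. \tag{1}$$

If $\mathbf y^0=\mathbf y^1$, the choice of $\pi$ makes no difference, so a solution is accepted by all $R$ components. If $y_i^0\ne y_i^1$ for even one $i$, then $z_{i,1},\dots,z_{i,c}$ reveal $\pi$, so at most one component accepts. By sharing nodes between components, we obtain a deterministic PC of size $O(mR)$.

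**Example.** Let $m=1$ and $c=2$, with trivial constraints, and write a state as $y^0y^1z_1z_2$. The states $0000$ and $1111$ have value 4. The eight states beginning with $01$ or $10$ have value 1. The remaining six have value 0.

When $\Psi$ has a unique solution, the gap is $R$, and the ratio of size to gap is $O(m)$ however large $R$ is. Each component has flow exactly $1/R$, so it just fails to be heavy.

**Proposition 3.**

(a) Assume rETH. There is a constant $\delta>0$ such that, for every admissible $g(s)=o(s/\log s)$, no algorithm finds $\mathbf q^\star$ in time $2^{\delta s/g(s)}\mathrm{poly}(s)$ on all deterministic PCs of size $s$ with gap $g(s)$.

(b) Fix $\varepsilon\in(0,1)$. Unless NP = RP, no polynomial-time algorithm finds $\mathbf q^\star$ on all deterministic tree-shaped PCs of height four, size $s$, and gap $s^{1-\varepsilon}$.

Part (a) matches Proposition 1 up to the constant in the exponent. By Proposition 2, the height in part (b) cannot be reduced.

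### 4.3 Consequences for Pruning

Choi et al. (2022) ask whether irrelevant edges can be identified efficiently, and their edge bounds identify some of them. As a worst-case guarantee, the answer is all or nothing. In this subsection, algorithms use no randomness.

**Proposition 4.** Let $g$ be admissible, and consider PCs of size $s$ with gap $g(s)$. If $g(s)=\Omega(s/\log s)$, all irrelevant edges can be listed in polynomial time. If $g(s)=o(s/\log s)$ and rETH holds, no polynomial-time algorithm names an irrelevant edge in every such PC that has one.

The positive part relies on trusting the promise. A solver that prunes only by valid bounds is correct whether or not there is a gap. Such solvers can stay slow at far larger gaps, as we show by combining (1) with the copying argument of Conaty et al. (2017).

**Proposition 5.** Fix $\varepsilon\in(0,1)$. Unless P = NP, no algorithm that returns an MMAP state on every PC runs in polynomial time on all deterministic PCs of size $s$ with gap $2^{s^{1-\varepsilon}}$.

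Thus, unless P = NP, no valid edge bound or split heuristic can give an iterative exact solver the guarantee of Proposition 1.

## 5 CIRCUITS WITH FEWER SCOPES

The circuit (1) has about as many distinct scopes as edges. Many PC architectures reuse scopes, and this lowers the threshold.

To exploit it, we keep one list of candidates per scope. If $w$ nodes share a scope, each candidate gives a vector of $w$ outputs, and we discard candidates whose vectors have low leverage. This is safe once the flow through the scope is at least $\sqrt{2w}/\gamma$. The square root is the one that appears in approximating convex bodies by few points (Barvinok, 2014), and candidate lists are also used to maximize tensor trains (Chertkov et al., 2022). What matters here is how these costs add up over many scopes.

**Proposition 6.** Consider PCs whose product nodes have two children each.

(a) If the PC has size $s$, at most $t$ distinct scopes, and gap $2\sqrt{st}$, then $\mathbf q^\star$ can be found in polynomial time.

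(b) Fix rationals $\alpha\in(0,1]$ and $\varepsilon\in(0,1/2)$, and let $t=s^\alpha$. Unless NP = RP, no polynomial-time algorithm finds $\mathbf q^\star$ on all deterministic PCs of size $s$ with at most $t$ scopes and gap $\sqrt{st}/s^\varepsilon$.

## 6 CONCLUSION

A wider gap does make marginal MAP easier, as Choi et al. (2022) expected, but in the worst case it must be nearly as large as the circuit. Under rETH, the cost is exponential in $\Theta(s/\gamma)$ below the threshold $s/\log s$, and polynomial above it. Earlier hardness results (Conaty et al., 2017; Mei et al., 2018) concern approximating the optimal value. Ours show that the optimal state stays hard to find when it has no close competitor. The empirical success of pruning must therefore rest on more than a moderate gap. For tree-shaped PCs we have located the threshold only up to a factor $s^\varepsilon$, and its exact order remains open.

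---

# Supplementary Material

## A Analysis of the Algorithms

### A.1 Flows

In a parse tree, two nodes that do not lie on a common root-to-leaf path have disjoint scopes. Since scopes are nonempty and the circuit is acyclic, each node occurs at most once in a parse tree.

For a set $G$ of nodes, let $F(G)$ be the probability that the random parse tree of Section 3.1 contains a node of $G$.

**Lemma 1.** Suppose the instance has gap $\gamma$. Let $G$ be a set of nodes with a common scope, and let $\mathbf x^\star$ be the restriction of $\mathbf q^\star$ to that scope. There are coefficients $\beta_v\ge0$ such that $h(\mathbf x)=\sum_{v\in G}\beta_v\,v(\mathbf x)$ satisfies

$$h(\mathbf x^\star)=F(G),\qquad 0\le h(\mathbf x)\le1/\gamma\quad\text{for all }\mathbf x\ne\mathbf x^\star.$$

We use the lemma first and prove it in Section A.5.

### A.2 Proof of Proposition 1

Replace each inner node with $d>2$ children by $d-1$ binary nodes. The new circuit has at most $s$ inner nodes, at most $s$ leaves, and at most $2s$ edges. Flows refer to this circuit.

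By Lemma 1 with $G=\{v\}$, every heavy node $v$ has $\mathbf q^\star_v$ as its unique maximizer. The expected number of light nodes in the random parse tree is

$$\sum_{v\text{ light}}F(v)\le2s/\gamma.$$

So we may fix a parse tree $T$ with at most $k=\lfloor2s/\gamma\rfloor$ light nodes.

We show by induction from the leaves that $\mathbf b_v=\mathbf q^\star_v$ for every heavy node $v$ of $T$. Consider the patch at $v$ that follows $T$, expands every light node it visits, and stops at every heavy node below $v$. At expanded leaves, let it choose the value in $\mathbf q^\star$. This patch expands at most $k+1$ nodes. Each node $u$ at which it stops contributes $\mathbf b_u=\mathbf q^\star_u$, by induction. Hence $\mathbf q^\star_v\in L$, and line 3 selects it because it is the unique maximizer. The root has flow $1>1/\gamma$, so the algorithm returns $\mathbf q^\star$.

For the running time, describe a patch in depth-first order with at most two bits per expanded node. A leaf records its value. A sum records the chosen child and whether that child is expanded. A product records which children are expanded. This code is prefix-free, so there are at most $4^{k+1}\le4\cdot16^{s/\gamma}$ patches at each of the at most $2s$ nodes. Each is assembled and evaluated in $O(s)$ operations. ∎

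### A.3 Proof of Proposition 2

A product node of height at most two is fully factorized. A sum node of height at most three is therefore a sum of $s^{O(1)}$ nonnegative, fully factorized functions. If the root is a product, each child inherits the gap and can be solved separately. It thus suffices to treat

$$f(\mathbf q)=\sum_i f_i(\mathbf q),\qquad f_i(\mathbf q)=\prod_j f_{ij}(q_j).$$

Draw $i$ with probability $f_i(\mathbf q^\star)/f(\mathbf q^\star)$, and put $r_{ij}=f_{ij}(1-q_j^\star)/f_{ij}(q_j^\star)$. Let $\mathbf q^{(j)}$ be $\mathbf q^\star$ with bit $j$ flipped. Then

$$\mathbb E[r_{ij}]\le f(\mathbf q^{(j)})/f(\mathbf q^\star)\le1/\gamma.$$

Now draw $i_1,\dots,i_d$ independently, where $d=\lfloor\log n/\log\gamma\rfloor+1$. For each $j$, Markov's inequality gives

$$\Pr[r_{i_1j}\cdots r_{i_dj}\ge1]\le\gamma^{-d}<1/n.$$

Hence, for some tuple, all these products are below 1. For that tuple, $\mathbf q^\star$ is the unique maximizer of the factorized function $f_{i_1}\cdots f_{i_d}$. The algorithm tries all $s^{O(d)}$ tuples, maximizes each product coordinate by coordinate, and returns the candidate with the largest value of $f$. ∎

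### A.4 Proof of Proposition 6(a)

For a scope $A$, let $w_A$ be the number of nodes with that scope, $u_A(\mathbf x)\in\mathbb R^{w_A}$ their vector of outputs, and $F(A)$ the flow of this set of nodes.

Given a list $L$ of distinct assignments, the *leverage* of $\mathbf x\in L$ is

$$\tau(\mathbf x)=\max_\beta\frac{\langle\beta,u_A(\mathbf x)\rangle^2}{\sum_{\mathbf x'\in L}\langle\beta,u_A(\mathbf x')\rangle^2},$$

with $0/0=0$. The leverages are the diagonal entries of the orthogonal projection onto the column space of the matrix with rows $u_A(\mathbf x)$. So they sum to at most $w_A$, and Gaussian elimination computes them exactly.

**The algorithm.** Process the scopes in order of increasing cardinality.

1. If $A$ is a single variable, start $L_A$ with all its query assignments (only the empty one if the variable is hidden).
2. Otherwise, start $L_A$ with the union of the sets $L_B\times L_{B'}$, over all product nodes of scope $A$ with child scopes $B$ and $B'$.
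3. While $|L_A|>2w_A$, compute the leverages and delete an assignment of least leverage.

Return the best state in the list for the root's scope.

All lists have polynomial length. All outputs have polynomial bit length, because a parse tree uses each parameter at most once. So the algorithm runs in polynomial time.

**Correctness.** Let $\gamma=2\sqrt{st}$, and call $A$ *good* if $F(A)\ge\sqrt{2w_A}/\gamma$. At a good scope, step 3 never deletes the restriction $\mathbf x^\star$ of $\mathbf q^\star$. Indeed, if the current list contains $\mathbf x^\star$ and has length $M>2w_A$, the vector $\beta$ from Lemma 1 gives

$$\tau(\mathbf x^\star)\ge\frac{F(A)^2}{F(A)^2+M/\gamma^2}\ge\frac{2w_A}{2w_A+M}>\frac{w_A}{M},$$

whereas the least leverage is at most $w_A/M$.

The circuit has at most $s+1\le2s$ nodes. By the Cauchy–Schwarz inequality,

$$\sum_{A\text{ not good}}F(A)<\frac1\gamma\sum_A\sqrt{2w_A}\le\frac{\sqrt{2t\cdot2s}}{\gamma}=1.$$

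So some parse tree $T$ has only good scopes. For each scope $A$ in $T$, the lowest node of $T$ with scope $A$ is a leaf or a product of two nodes with smaller scopes. By induction, the restriction of $\mathbf q^\star$ to $A$ enters $L_A$ and stays there. In particular, $\mathbf q^\star$ is in the final list. ∎

### A.5 Proof of Lemma 1

The nodes of $G$ in a parse tree lie on one path, so a parse tree that meets $G$ has a topmost such node $v$. Cut the tree at $v$. The upper part has no leaf whose variable is in the scope of $v$, and the lower part can be any parse tree rooted at $v$.

Let $\beta_v$ be the total value at $\mathbf q^\star$ of all upper parts ending at $v$, divided by $\mathcal C(\mathbf q^\star)$. Let $\mathbf q$ agree with $\mathbf x$ on the common scope and with $\mathbf q^\star$ elsewhere. Then

$$h(\mathbf x)=\frac1{\mathcal C(\mathbf q^\star)}\sum_{T\text{ meets }G}T(\mathbf q).$$

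For $\mathbf x=\mathbf x^\star$ this equals $F(G)$. Otherwise it is at most $\mathcal C(\mathbf q)/\mathcal C(\mathbf q^\star)\le1/\gamma$, because all parse trees have nonnegative value. ∎

## B Proofs of the Lower Bounds

We use two lemmas, proved in Section B.5.

**Lemma 2.** Deciding whether a system has a solution is NP-hard. For systems promised to have at most one solution:

1. there is no randomized polynomial-time decision algorithm, unless NP = RP;
2. under rETH, there is $\delta_0>0$ such that no randomized decision algorithm runs in time $O(2^{\delta_0m})$.

**Lemma 3.** For an absolute constant $c_0\ge1$, the function (1) has a deterministic PC of size at most $c_0mR$, with indicator leaves, binary products, and a sum at the root. It also has a deterministic tree-shaped PC of height four and size at most $c_0mR(c+1)$. Each solution $\mathbf y$ of $\Psi$ gives a state of value $R$, namely $y_i^0=y_i^1=z_{i,l}=y_i$. Every other state has value at most 1.

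In Sections B.1, B.2 and B.4, $\Psi$ has at most one solution and $m$ is sufficiently large. We run the supposed algorithm within its time bound, and accept only if the $\mathbf y^0$ part of the resulting state solves $\Psi$. An unsatisfiable system is never accepted, so we need only analyze the case of exactly one solution. We can pad a PC to any larger size by placing one-child sums above its root, which adds no scopes.

### B.1 Proof of Proposition 3

**(a)** Let $s$ be the least integer with $s/g(s)\ge2c_0m$. It exists because $s/g(s)\to\infty$, and it tends to infinity with $m$. By minimality, $(s-1)/g(s-1)<2c_0m$. Since $g$ is nondecreasing and $g(s)=o(s/\log s)$, we get

$$s/g(s)\le2c_0m+1,\qquad\log s=o(m). \tag{2}$$

Let $R$ be the power of two in $[g(s),2g(s))$. By Lemma 3, $\mathcal C_{\Psi,R}$ has gap $R\ge g(s)$ and size at most $2c_0m\,g(s)\le s$. Pad it to size $s$. Finding $s$ and building the circuit take time $\mathrm{poly}(s)$.

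By (2), the supposed algorithm now decides $\Psi$ in time $2^{2c_0\delta m+o(m)}$. For $\delta=\delta_0/(4c_0)$, this contradicts Lemma 2(2).

**(b)** Let $R$ be the least power of two that is at least $m^{\lceil2/\varepsilon\rceil}$, and use the tree from Lemma 3. It has polynomial size

$$s\le c_0mR(\log_2R+1)\le R^{1+\varepsilon}.$$

Its gap is $R\ge s^{1/(1+\varepsilon)}\ge s^{1-\varepsilon}$. Lemma 2(1) completes the proof. ∎

### B.2 Proof of Proposition 4

For the first claim, compute $\mathbf q^\star$ by Proposition 1 and evaluate every node at it. A sum edge lies in a parse tree of positive value exactly when it ends a path from the root on which all nodes are nonzero. The other sum edges are the irrelevant ones.

For the second claim, take the unpadded circuit from the proof of Proposition 3(a), and repeat the following.

- If no query variable has both of its indicators among the leaves, return the state that the leaves specify. This state is $\mathbf q^\star$, because a parse tree of positive value at $\mathbf q^\star$ contains a leaf for every variable.
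- Otherwise, some leaf is zero at $\mathbf q^\star$. The last sum edge on a path to that leaf leads to a node that is zero at $\mathbf q^\star$, so an irrelevant edge exists. Ask the supposed algorithm for one and delete it. Then repeatedly remove sums with no children, products that have lost a child, and unreachable nodes.

Each round preserves all parse trees of positive value at $\mathbf q^\star$ and creates no new parse tree. The gap is therefore preserved while the size decreases. Since $g$ is nondecreasing, the promise holds in every round. After at most $s$ rounds we obtain $\mathbf q^\star$. By (2), the total time is $\mathrm{poly}(s)=2^{o(m)}$, contradicting Lemma 2(2). ∎

### B.3 Proof of Proposition 5

Let $\Psi$ be any system and put $d=m^{\lceil2/\varepsilon\rceil}$. Let $\mathcal D$ be the product of $d$ copies of $\mathcal C_{\Psi,2}$ on disjoint variables. By Lemma 3, its MMAP value is $2^d$ if $\Psi$ is satisfiable, and at most 1 otherwise. With a new query variable $X$, define

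$$\mathcal C=[X=0]\cdot\mathcal D+2^{d-1}\,[X=1]\cdot[\text{all other variables are }0].$$

This PC is deterministic and has size $s=O(md)$. For large $m$ we have $s^{1-\varepsilon}=O(d/m)\le d-1$.

If $\Psi$ is satisfiable, every MMAP state has $X=0$. Otherwise the MMAP state has $X=1$, and the gap is $2^{d-1}\ge2^{s^{1-\varepsilon}}$. So $\Psi$ is unsatisfiable exactly when the supposed solver halts within its polynomial bound and returns $X=1$. By Lemma 2, this gives P = NP. ∎

### B.4 Proof of Proposition 6(b)

We add to (1) a standard polynomial fingerprint of the equality $\mathbf y^0=\mathbf y^1$. Let $N\ge2$ be a power of two. For $\xi\in\mathbb F_N$, put $p_\xi(\mathbf y)=\sum_i y_i\xi^{i-1}$, with $0^0=1$. Using $\log_2(RN)$ hidden variables, define

$$\mathcal C=\sum_{\pi,\xi}[\mathbf H=(\pi,\xi)]\cdot P_\pi\cdot[p_\xi(\mathbf y^0)+p_\xi(\mathbf y^1)=0].$$

**Gap.** The field has characteristic two, so the solution state has value $RN$. Every other state with $\mathbf y^0=\mathbf y^1$ has value 0. If $\mathbf y^0\ne\mathbf y^1$, at most one $\pi$ contributes, and $\xi$ must be a root of a nonzero polynomial of degree below $m$. So the gap is at least $RN/m$.

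**Circuit.** Number the constraints $e=1,\dots,E$, where $E\le2m$. We use the nodes $K_{e,\pi,\mathbf a}$ from the proof of Lemma 3, where $\mathbf a$ ranges over the satisfying assignments of constraint $e$. Put $p_\xi(\mathbf a)=\sum_{i\in e}a_i\xi^{i-1}$. For $r\in\mathbb F_N$, define

$$S_{1,\pi,\xi,r}=\sum_{\mathbf a:\,p_\xi(\mathbf a)=r}K_{1,\pi,\mathbf a},\qquad
S_{e,\pi,\xi,r}=\sum_{\mathbf a}S_{e-1,\pi,\xi,\,r-p_\xi(\mathbf a)}\cdot K_{e,\pi,\mathbf a}.$$

By induction, $S_{e,\pi,\xi,r}$ indicates that the first $e$ factors of $P_\pi$ equal 1 and that their $Y$ variables contribute $r$ to the fingerprint. Hence

$$\mathcal C=\sum_{\pi,\xi}[\mathbf H=(\pi,\xi)]\cdot S_{E,\pi,\xi,0}.$$

Omit nodes that are identically zero or unreachable. If nothing remains, $\Psi$ is unsatisfiable. Build the indicators of $\mathbf H$ by sharing prefixes.

This PC is smooth and decomposable, and its products are binary. It is deterministic because distinct $\mathbf a$ give disjoint supports, as do distinct values of $\mathbf H$. The scope of $S_{e,\pi,\xi,r}$ depends only on $e$ and $\pi$. So there is a constant $c_1\ge1$ such that, whenever $\log_2N\le m$, the PC has size at most $c_1mRN^2$ and at most $c_1mR$ scopes.

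**Parameters.** Let $s=m^{\lceil3/\min(\alpha,\varepsilon)\rceil}$. Let $N$ be the power of two in $(s^{(1-\alpha)/2},\,2s^{(1-\alpha)/2}]$. Let $R$ be the largest power of two that is at most $s^\alpha/(4c_1m)$. For large $m$ we have $R\ge2$ and $\log_2N\le m$.

The PC then has at most $s^\alpha$ scopes and size at most $s$, and we pad it to size $s$. Since $s^\varepsilon\ge m^3$, its gap is at least

$$\frac{RN}{m}\ge\frac{s^{(1+\alpha)/2}}{8c_1m^2}\ge s^{(1+\alpha)/2-\varepsilon}.$$

Lemma 2(1) completes the proof. ∎

### B.5 Proofs of the Lemmas

**Proof of Lemma 2.** Take a 3-CNF with $M$ nonempty clauses. Replace the $r$ occurrences of each variable by fresh variables $o_1,\dots,o_r$, and add link variables $\ell_1,\dots,\ell_{r-1}$. For each $j\le r$, add the constraint that $o_j$ equals those of $\ell_{j-1},\ell_j$ that exist. For $r=1$ this is a trivial constraint on $o_1$.

The result is a system with $m\le6M$. Its solutions correspond bijectively to the satisfying assignments of the variables that occur in the formula. This proves NP-hardness.

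Claim 1 follows from Valiant and Vazirani (1986): a randomized polynomial-time algorithm for 3-CNFs with at most one solution implies NP = RP.

For claim 2 we use two published results.

- If 3-CNFs on $N$ variables with at most one solution can be decided in randomized time $O(2^{\eta N})$ for every $\eta>0$, then rETH fails (Calabro et al., 2008).
- For every $\eta>0$ there is $C_\eta$ such that any 3-CNF on $N$ variables can be rewritten, in time $2^{\eta N}\mathrm{poly}(N)$, as an equivalent disjunction of at most $2^{\eta N}$ 3-CNFs on the same variables, each with at most $C_\eta N$ clauses (Impagliazzo et al., 2001).

Suppose claim 2 fails for every $\delta_0>0$. Given $\eta$ and a 3-CNF with at most one solution, apply the second result. Each disjunct has at most one solution and gives a system with $m\le6C_\eta N$. Decide each system using $\delta_0=\eta/(6C_\eta)$, with $O(N)$ repetitions to reduce the error. The total time is $2^{2\eta N}\mathrm{poly}(N)$. Since $\eta$ is arbitrary, the first result contradicts rETH. ∎

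**Proof of Lemma 3.** For $\sigma,b\in\{0,1\}$ and $J\subseteq\{1,\dots,c\}$, let

$$I(i,\sigma,J,b)=[Y_i^\sigma=b]\prod_{l\in J}[Z_{i,l}=b].$$

There are $4mR$ such nodes. Each is a leaf, or the product of a leaf and another such node with a smaller $J$. Together they need $O(mR)$ edges.

Let $\sigma(e,i)$ be the superscript of the copy of variable $i$ used by constraint $e$. For each of the at most eight satisfying assignments $\mathbf a$ of $e$, put

$$K_{e,\pi,\mathbf a}=\prod_{i\in e}I\big(i,\ \sigma(e,i),\ \{l:\pi_l=\sigma(e,i)\},\ a_i\big).$$

Then

$$P_\pi=\prod_e\sum_{\mathbf a}K_{e,\pi,\mathbf a}.$$

For fixed $\pi$, the $2m$ sets $\{Y_i^\sigma\}\cup\{Z_{i,l}:\pi_l=\sigma\}$ partition $\mathbf Q$, and each belongs to exactly one constraint. So the products are decomposable and the sums, including the root of (1), are smooth. The inner sums are deterministic because distinct $\mathbf a$ fix different $Y$ values. The root is deterministic because its children fix different values of $\mathbf H$.

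There are at most $2m$ constraints, so each $P_\pi$ adds $O(m)$ edges, also when its products are made binary. The indicators $[\mathbf H=\pi]$ need $O(R)$ edges in total when prefixes are shared. The size is therefore $O(mR)$.

For the tree, write each $K_{e,\pi,\mathbf a}$ as a single product of at most $3(c+1)$ fresh leaves. Attach the $c$ leaves of $[\mathbf H=\pi]$ directly to the product over $e$. The levels are then sum, product, sum, product, leaf, so the height is four. The size is $O(mR(c+1))$.

Finally, $\mathcal C_{\Psi,R}(\mathbf q)$ counts the $\pi$ with $P_\pi(\mathbf q)=1$. Suppose $y_i^0\ne y_i^1$ for some $i$. Then the equations $z_{i,l}=y_i^{\pi_l}$ determine $\pi$, so the count is at most 1. Suppose instead that $\mathbf y^0=\mathbf y^1=\mathbf y$. Then $P_\pi(\mathbf q)$ does not depend on $\pi$, and it equals 1 exactly when $\mathbf y$ solves $\Psi$ and $z_{i,l}=y_i$ for all $i,l$. The count is $R$ in that case and 0 otherwise. ∎
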